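\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\Cat}{\mathcal C}

\title{Beyond Cooperation: Classifying Combinations of Boolean Regular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Jeavons, Thorstensen and \v{Z}ivn\'y obtained tractable
combinations of global constraints by requiring that the constraints
\emph{cooperate} and that a width measure, twDD, is bounded. We determine
how far the first requirement can be relaxed when Boolean counting, table
and negative constraints are combined with the constraints given by a fixed
regular language on lists of distinct variables.

Every language has one of four types, and its type is computable. Under
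bounded twDD, the combination is either cooperating and polynomial,
polynomial without cooperating, quasi-polynomial and at least as hard as
finding an independent set of logarithmic size, or NP-complete. For the
second type, which includes disequality of vectors, the structural
requirement is optimal: unless $\FPT=\Wone$, a recursively enumerable class
of hypergraphs closed under two simple operations is tractable exactly
when its twDD is bounded.
\end{abstract}

\section{Introduction}

A constraint model usually contains many overlapping global constraints,
and an efficient algorithm for each of them says little about the model as
a whole. Cohen, Jeavons, Thorstensen and \v{Z}ivn\'y~\cite{CJTZ} gave a
tractability condition for such combinations, in two parts. The constraints
must come from a \emph{cooperating} catalogue, so that the assignments to
an overlap fall into few classes of interchangeable ones. The hypergraph
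must have bounded \emph{twDD}, which is its treewidth after merging
variables that lie in the same scopes. They showed that counting
constraints over a bounded domain, table constraints and negative
constraints cooperate, and asked what other restrictions on the constraints
or on the structure would suffice.

Cooperation fails for some very simple constraints.

\begin{example}\label{ex:running}
Take rows $X_1,\ldots,X_m$, each consisting of $n$ Boolean variables, and
any number of constraints of the following kinds:
\begin{itemize}
\item cardinality constraints, clauses and tables with scope $X_i$ or
$X_i\cup X_{i+1}$;
\item constraints saying that the vector $X_i$ differs from a specified
permutation of the vector $X_{i+1}$.
\end{itemize}
These problems have twDD at most 1. However, the constraints $X_1\ne X_2$
and $X_2\ne X_3$ distinguish all $2^n$ assignments of $X_2$, so they do not
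cooperate. We will see that the family is nevertheless tractable.
\end{example}

Disequality of vectors is a Regular constraint~\cite{Pesant}: with the two
vectors interleaved, it forbids the words of $(00+11)^*$. In this paper we
settle the question for every regular language $L\subseteq\{0,1\}^*$. Let
$\Cat_L$ consist of the Boolean counting, table and negative constraints,
together with all constraints saying that a list of distinct variables
spells a word of $L$. Theorem~\ref{thm:main} shows that $L$ has one of the
four types below, where $N$ is the size of the instance.

\begin{center}\small
\begin{tabular}{c@{\quad}l@{\quad}c@{\quad}p{3.7cm}}
\hline
Type & Example of $L$ & Cooperates & Bounded twDD\\
\hline
I & $0^*1^*0^*$ & yes & polynomial\\
II & complement of $(00+11)^*$ & no & polynomial\\
III & complement of $((00)^*01(00)^*11)^*$ & no &
 time $N^{O(\log N)}$; not polynomial for twDD${}\le1$ unless $\FPT=\Wone$\\
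IV & $(00+11)^*$ & no & NP-complete for twDD${}\le2$\\
\hline
\end{tabular}
\end{center}

Assuming $\FPT\ne\Wone$, type II is therefore exactly what can be gained by
giving up cooperation in this setting. Under the same assumption, bounded
twDD is necessary as well as sufficient for every language of type II, on
recursively enumerable classes of hypergraphs that are closed in the sense
of Definition~\ref{def:closed}. Type III shows that there is no dichotomy
between P and NP-complete here, unless $\FPT=\Wone$ or all of NP can be
solved in quasi-polynomial time.

Earlier structural results for global constraints treat particular
representations, such as propagators~\cite{GJ} or decision
diagrams~\cite{CG}, or require polynomially many solutions on the
overlaps~\cite{Thor}, which Example~\ref{ex:running} need not have.
Constraints given by automata have recently been studied through
polymorphisms~\cite{BGKW,Kal}. In particular, Bulatov, Gong, Khoussainov
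and Wang~\cite{BGKW} extend Schaefer's dichotomy to them. That dichotomy
places no restriction on the hypergraph, and without one every $\Cat_L$ is
NP-complete.

Our algorithm follows~\cite{CJTZ} in replacing each set of merged variables
by one new variable. A value of that variable now stands for a set of
assignments that need not be equivalent. It is enough that a random member
satisfies each constraint with high probability, much as a random
assignment satisfies a long clause. This gives a sufficient condition that
does not depend on how the constraints are represented. We then show that
a regular language either meets this condition or contains one of three
patterns, each of which yields a hardness reduction.

\section{Global Constraints and Restricted Classes}

We use the framework of~\cite{CJTZ}. Variables have domain $\{0,1\}$ unless
stated otherwise. The \emph{weight} $\wt(x)$ of an assignment or word $x$
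is its number of ones, and $\pi_X$ denotes projection onto the variables
$X$.

\begin{definition}[Constraints and catalogues]
A \emph{global constraint} is given by a polynomial-time checking algorithm
and a description, which lists the scope and any other parameters. Its size
is that of the description, and is taken to be at least 2. A \emph{table}
lists its allowed assignments, a \emph{negative} constraint lists its
forbidden assignments, and a \emph{counting} constraint depends only on the
weight of the assignment. A \emph{catalogue} is a set of global
constraints.
\end{definition}

\begin{definition}[Regular constraints]
Fix a regular language $L\subseteq\{0,1\}^*$. An \emph{$L$-constraint} is
described by a list of distinct variables, and is satisfied when their
values, in that order, form a word of $L$. The catalogue $\Cat_L$ contains
all $L$-constraints and all counting, table and negative constraints.
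\end{definition}

If a list may repeat variables, then even one such constraint can be
NP-hard~\cite[Theorem~2.11]{BGKW}.

\begin{definition}[Cooperation~\cite{CJTZ}]
Let $S$ be a finite set of constraints and $X$ the intersection of their
scopes. Two assignments of $X$ are \emph{equivalent} if the same
assignments of the remaining variables extend them to solutions of $S$. A
catalogue \emph{cooperates} if, given any finite subset $S$, we can compute
in polynomial time a set of assignments that meets every equivalence class.
\end{definition}

The hypergraph of an instance has the variables as vertices and the scopes
as hyperedges. Several constraints may have the same scope. We write
$\CSP(\mathcal H,\Cat)$ for the satisfiability problem for instances over
$\Cat$ with hypergraph in $\mathcal H$, and call it \emph{tractable} if it
is in P.

\begin{definition}[twDD~\cite{CJTZ}]
Two vertices of a hypergraph $G$ are \emph{twins} if they lie in the same
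hyperedges. Merging each twin class into one vertex gives $G^{**}$, the
dual of the dual of $G$. The \emph{twDD} of $G$ is the treewidth of
$G^{**}$.
\end{definition}

\begin{definition}[Closed class]\label{def:closed}
A class of hypergraphs is \emph{closed} if it is preserved by adding a new
twin of a vertex, and by adding a twin class as a hyperedge.
\end{definition}

Neither operation changes twDD. We will use the following facts about
tables, but not the tractability theorem of~\cite{CJTZ}.

\begin{theorem}[\cite{DP,Freuder} and \cite{Grohe,GSS}]\label{thm:tables}
Consider instances consisting of tables over arbitrary finite domains, with
hypergraph in a class $\mathcal H$.
\begin{enumerate}
\item If $\mathcal H$ has bounded treewidth, then the problem is tractable.
\item If $\mathcal H$ is recursively enumerable, has hyperedges of bounded
size and has unbounded treewidth, then the problem is not fixed-parameter
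tractable in the size of the hypergraph, unless $\FPT=\Wone$.
\end{enumerate}
\end{theorem}

\section{Catalogues with Thin Atlases}

We begin by describing a constraint from above, using a few simple sets
that may also contain some falsifying assignments.

\begin{definition}[Cubes, slices and charts]
A \emph{cube} is the set of all extensions of a partial assignment. The
unassigned variables are \emph{free}. A \emph{slice} consists of the
members of a cube that have a given weight. If $k$ of the $m$ free
variables take the value 1, then the slice has $\binom mk$ members, and its
\emph{depth} is $\min(k,m-k)$. A \emph{chart} is a cube together with a set
of weights, and contains the members of the cube with one of those weights.
\end{definition}

\begin{definition}[Atlas]
A \emph{$d$-atlas} for a constraint is a list of assignments and a set of
charts such that
\begin{enumerate}
\item every satisfying assignment is listed or lies in a chart, and
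\item distinct charts have fewer than $d$ common free variables.
\end{enumerate}
An \emph{exception} is a falsifying assignment that lies in a chart.
\end{definition}

\begin{definition}[Thin atlases]
Suppose that, for some constant $d\ge1$, a $d$-atlas can be computed in
polynomial time for each constraint of a catalogue. The atlases are
\begin{itemize}
\item \emph{exact} if their exceptions can be listed in polynomial time;
\item \emph{thin} if there are $c,\varepsilon>0$ such that, for a constraint
of size $N$, the proportion of exceptions in any slice $P$ contained in a
chart is at most $N^c|P|^{-\varepsilon}$;
\item \emph{weakly thin} if the same holds with the bound
$N^c2^{-\varepsilon k}$, where $k$ is the depth of $P$.
\end{itemize}
\end{definition}

Each of these conditions implies the next, and each is preserved by finite
unions of catalogues.

\begin{example}\label{ex:base}
A table has an exact atlas with no charts. Counting and negative
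constraints have exact atlases with one chart, in which every variable is
free.
\end{example}

Call the cubes of the charts of an atlas, and its listed assignments, its
\emph{items}. A listed assignment is regarded as a cube with no free
variables. Suppose that $X$ is contained in the scopes of $C_1,\ldots,C_s$.
A \emph{cell} is a non-empty cube $\pi_X(Q_1)\cap\cdots\cap\pi_X(Q_s)$,
where $Q_j$ is an item of $C_j$.

\begin{lemma}\label{lem:cells}
For fixed $d$, given $d$-atlases for $C_1,\ldots,C_s$, we can compute in
polynomial time a family $\mathcal F$ of cubes on $X$ such that each cell
either belongs to $\mathcal F$ or has all its members in $\mathcal F$ as
singletons.
\end{lemma}
\begin{proof}
Let $\mathcal F_0$ contain just the full cube. Form $\mathcal F_j$ by
intersecting each member of $\mathcal F_{j-1}$ that has at least $d$ free
variables with the projection of each item of $C_j$, discarding empty sets.
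A given set of $d$ variables is free in at most one item of each
constraint, and hence in at most one member of $\mathcal F_j$. So at most
$|X|^d$ cubes are refined at each step. Output $\mathcal F_s$, together
with the singletons of all cubes encountered that have fewer than $d$ free
variables. A cell outside $\mathcal F_s$ is contained in one of the latter
cubes. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
Let $\mathcal H$ have bounded twDD. If $\Cat$ has thin atlases, then
$\CSP(\mathcal H,\Cat)$ is tractable. If $\Cat$ has weakly thin atlases,
then instances of size $N$ can be solved in time $N^{O(\log N)}$.
\end{theorem}
\begin{proof}
In the thin case, call a slice \emph{large} if it has more than
$N^{(c+1)/\varepsilon}$ members. In the weakly thin case, call it large if
its depth exceeds $(c+1)\varepsilon^{-1}\log_2N$. Exceptions form less than
a $1/N$ fraction of any large slice contained in a chart. Every other slice
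has $N^{O(1)}$ members in the first case and $N^{O(\log N)}$ in the second.

We construct an instance with one variable for each twin class $X$. Apply
Lemma~\ref{lem:cells} to the constraints whose scopes contain $X$, and
consider all slices of the resulting cubes. The domain of the new variable
consists of the large slices and the singleton subsets of the other slices.
Each constraint $C$ becomes a table on the twin classes in its scope. A
tuple of singletons is allowed if it satisfies $C$. A tuple that includes a
large slice is allowed if the product of its entries is contained in a
chart of $C$, which is easy to check.

Each scope contains a bounded number of twin classes. The new instance can
therefore be built, and solved by Theorem~\ref{thm:tables}, in the stated
time. It remains to show that the two instances are equisatisfiable.

Let $\theta$ solve the original instance. For each constraint, choose a
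chart or listed assignment that contains the restriction of $\theta$. These
choices give a cell containing $\theta|_X$ for each twin class $X$. If this
cell is in $\mathcal F$ and its slice through $\theta|_X$ is large, select
that slice. Otherwise select $\{\theta|_X\}$, which is then in the domain.
If a large slice is selected in the scope of $C$, then the item chosen for
$C$ has free variables, so it comes from a chart. The product of the
selected sets lies in the cube of this chart, and its members have the same
weight as $\theta$ on the scope. Hence all the new tables are satisfied.

Conversely, take a solution of the new instance, and choose a member of
each selected set independently and uniformly. A constraint that sees only
singletons is satisfied. For any other constraint, condition on all choices
except that in one large slice. The assignment to its scope is then uniform
in a large slice contained in a chart, so the constraint fails with
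probability less than $1/N$. There are at most $N$ constraints, so some
outcome satisfies them all. \qed
\end{proof}

Exact atlases bring us back to the setting of~\cite{CJTZ}.

\begin{lemma}\label{lem:coop}
A catalogue with exact atlases cooperates.
\end{lemma}
\begin{proof}
Let $X$ be the intersection of the scopes in $S$. Let $E$ contain the
restrictions to $X$ of all listed assignments and all exceptions. Add every
assignment of $X$ that lies in the projected cubes of two distinct charts of
one constraint. Each pair of charts contributes at most $2^d$ assignments,
so $E$ can be computed in polynomial time.

Let $x\notin E$ and $C\in S$. Then $x$ lies in the projected cube of at
most one chart of $C$. If there is such a chart, we say that $C$
\emph{covers} $x$, and an extension of $x$ satisfies $C$ precisely when it
lies in that chart. If there is none, no extension satisfies $C$. It follows
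that two assignments outside $E$ with the same weight and in the same cell
are equivalent.

Output $E$ and, for each slice of each cube from Lemma~\ref{lem:cells}, one
member outside $E$ if there is one. This represents every assignment except
perhaps those outside $E$ that some constraint does not cover. These are
all equivalent, so we need only find one if one exists. The projected cubes
of a constraint are disjoint outside $E$. We can therefore count its
uncovered assignments outside $E$ in any given cube, and find one by fixing
the variables in turn. \qed
\end{proof}

\section{Four Types of Regular Language}

Fix $L$, and let $h:\{0,1\}^*\to M$ be its syntactic morphism. Thus $M$ is
a finite monoid, and membership of $w$ in $L$ depends only on the
\emph{image} $h(w)$. Fix $\omega\ge2$ such that $s^\omega$ is idempotent
for all $s\in M$. All congruences are modulo $\omega$. The \emph{hull} of a
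set of positions is the least interval containing it.

\begin{definition}[Run]
A \emph{run} of length $r$ in a word is a sequence of $r$ adjacent factors,
each with one \emph{marked} position, such that all marks carry the same
letter, all factors have the same idempotent image $e$, and flipping the
mark of any factor gives it the same image $g$, where $g=ege$.
\end{definition}

Flipping any $j\ge1$ marks of a run gives it the image $g^j$. Runs are
supplied by the usual Ramsey argument for finite semigroups
(cf.~\cite{Simon}).

\begin{lemma}\label{lem:ramsey}
For each $r\ge1$ there is a number $R(r)$ with the following property.
Given two words of equal length and $R(r)$ disjoint intervals, each with a
marked position, there are $r$ factors within the hull of these intervals
that form a run in both words. Each factor contains one of the intervals
and inherits its mark.
\end{lemma}
\begin{proof}
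Let $c_1<c_2<\cdots$ be the left ends of the intervals. Colour a pair $a<b$
by the following data from both words: the letter at the $a$th mark, and
the image of the factor on $[c_a,c_b)$ with and without that mark flipped.
With enough intervals, Ramsey's theorem gives a homogeneous set of size
$3r+1$. In each word, this yields $3r$ adjacent factors with a common image
$e=e^2$. Join them in threes, keeping the middle mark. \qed
\end{proof}

From now on, let $t=\max(R(2\omega+1),6\omega)$.

\begin{definition}[Pool]
A \emph{site} is a pair $(I,T)$, where $I$ is an interval and $T\subseteq I$
has $t$ elements. It is a \emph{pool} of a word if, when the letters on $T$
are changed arbitrarily, the image of the factor on $I$ depends only on its
weight modulo $\omega$. Sites are \emph{disjoint} if their intervals are.
Words that \emph{share} a pool are understood to have equal length.
\end{definition}

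Whether a site is a pool depends only on the letters in $I\setminus T$. By
changing the letters on $T$, we can give the weight any residue. We will
obtain pools in two ways.
\begin{description}
\item[(P1)] If $\omega$ marks of a run are flipped, then any $t$ other
marks, with the interval of the run, form a pool, whatever is done to the
remaining marks. This is because $g^{\omega+j}$ depends only on $j$ modulo
$\omega$. In particular, flipping at least $\omega+t$ marks creates a pool.
\item[(P2)] Given two words of equal length and $R(\omega+t)$ positions, we
can change letters at these positions so that the words share a pool within
their hull, with $T$ among the given positions. This follows from
Lemma~\ref{lem:ramsey} and (P1).
\end{description}

\begin{definition}[Mixing]
The language $L$ is \emph{mixing} if the following holds whenever
$w,w'\in L$ share a pool $(I,T)$ and differ at a position $i\notin I$:
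flipping position $i$ of $w$, and changing letters on $T$ to restore the
weight modulo $\omega$, gives a word of $L$.
\end{definition}

\begin{lemma}\label{lem:mix}
Let $L$ be mixing and let $w\in L$ have a pool $(I,T)$. Let $v$ have the
same length as $w$ and congruent weight, and agree with $w$ on
$I\setminus T$. If each letter of $v$ outside $I$ occurs at the same
position in some word of $L$ sharing this pool, then $v\in L$.
\end{lemma}
\begin{proof}
Correct the positions outside $I$ one at a time. Each step preserves the
pool, the residue of the weight, and membership of $L$. The final word
differs from $v$ only on $T$, so it has the same image as $v$. \qed
\end{proof}

\begin{definition}[Switches, slides and blocks]
A \emph{switch} is a factor with a marked position that has a
\emph{partner}: a word of the same length and image that differs from it at
the mark.

A \emph{slide} is obtained from a run of length two by flipping its first
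mark. It is a switch at that mark, since we could flip the second mark
instead.

A \emph{block} is a switch $u$ with idempotent image. It is \emph{sliding}
if it contains a slide with the same mark. We write $\bar u$ for $u$ with
its mark flipped, and put $\hat u=(u\bar uu)^\omega$.
\end{definition}

\begin{definition}[Types]
The language $L$ is \emph{stable} if $puq\in L$ implies $p\hat uq\in L$, for
all blocks $u$ and words $p,q$. A block $u$ is \emph{sensitive} if
$puq\notin L$ and $p\hat uq\in L$ for some $p,q$. A mixing and stable
language has
\begin{itemize}
\item \emph{type I} if it has no sensitive block;
\item \emph{type II} if it has sensitive blocks, none of which is sliding;
\item \emph{type III} if it has a sensitive sliding block.
\end{itemize}
Every other regular language has \emph{type IV}.
\end{definition}

Each of these conditions concerns a bounded number of aligned words and
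distinguished positions, and refers only to letters, images of factors and
weights modulo $\omega$. It can therefore be written in monadic
second-order logic on finite words. As this logic is
decidable~\cite{Buchi}, the type can be computed from an automaton for $L$.

\begin{example}\label{ex:types}
Let $F=(00+11)^*$ and $F'=((00)^*01(00)^*11)^*$, and read their words as
sequences of pairs. No word of either language has a pool. Indeed, among
$t\ge6\omega$ positions, some $\omega$ occupy the same place in equal pairs.
Flipping these preserves the weight modulo $\omega$. In $F$ it creates a
forbidden pair. In $F'$ it either creates the pair $10$ or makes the
numbers of pairs $01$ and $11$ unequal.

By (P1), $p\hat uq$ has the same image as a word with a pool, namely
$p\hat u^{t+1}q$. Hence the complements of $F$ and $F'$ are mixing and
stable, and their sensitive blocks are precisely the blocks that occur in
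forbidden words.

For $F$, the word $0011$ is a block with partner $1100$. No word of $F$
contains a slide, because exchanging a 0 with a 1 always leads out of $F$.
So the complement of $F$ has type II. The same block shows that $F$ itself
is not stable, and has type IV.

For $F'$, let $v=(00)^{3\omega}$, marked at the second letter of a pair in
its middle third, and let $\bar v$ be $v$ with this mark flipped. Then $vv$
is a run, and $(\bar vv11)^\omega\in F'$ is a sliding block. So the
complement of $F'$ has type III.
\end{example}

\section{Atlases for Regular Constraints}

In this section we construct atlases for types I, II and III. The charts
account for the words with many switches, and the other words are few
enough to list.

\begin{lemma}\label{lem:charts}
Let $L$ be mixing and let $d=12R(\omega+t)+1$. In time polynomial in $n$ we
can compute a set of charts on words of length $n$, whose weight sets are
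unions of residue classes, such that
\begin{enumerate}
\item[(a)] any two words of $L$ that share three disjoint pools lie in a
common chart;
\item[(b)] every word that lies in a chart and has three disjoint pools is
in $L$;
\item[(c)] distinct charts have fewer than $d$ common free positions.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider three disjoint sites $(I_k,T_k)$, with $I_1<I_2<I_3$. Let $W_k$ be
the set of words of length $n$ in $L$ that have the $k$th site as a pool.
Call the triple an \emph{anchor} if $W=W_1\cap W_2\cap W_3$ is non-empty.
For $i\notin I_k$, let $A_k(i)$ be the set of letters occurring at position
$i$ in $W_k$.

For an anchor, $A_k(i)=A_l(i)$ whenever both are defined. To see this for
$k\ne l$, take $w\in W$ and $a\in A_k(i)$. Mixing at the $k$th pool puts
$a$ at position $i$ without changing $I_l$, so $a\in A_l(i)$. The sets
$A_k(i)$ thus define a single cube $Q$. The chart of the anchor is $Q$ with
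all weights congruent to that of some member of $W$. It contains $W$, which
proves (a).

There are polynomially many triples of sites. For each, the sets $W_k$ and
$W$ are recognised by layered automata of bounded width, which keep track
of the images for all $2^t$ fillings of each $T_k$. So the charts can be
computed by dynamic programming.

For (b), let $v$ lie in the chart of an anchor and have three disjoint
pools. An interval that meets two of $I_1,I_2,I_3$ contains the last
position of $I_1$ or of $I_2$. Hence some pool of $v$ is disjoint from two
of them, say $I_k$ and $I_l$. Choose $w\in W$ with $\wt(w)\equiv\wt(v)$.
Lemma~\ref{lem:mix} gives a word $v_k\in L$ of congruent weight that agrees
with $v$ outside $I_k$, and likewise a word $v_l$. Both have the chosen pool
of $v$, and at each position $v$ agrees with one of them. Another
application of Lemma~\ref{lem:mix} gives $v\in L$.

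For (c), we show that two anchors whose cubes $Q,Q'$ have $d$ common free
positions satisfy $Q=Q'$. We can then merge charts with equal cubes, which
preserves (a) and (b). Suppose, by symmetry, that $Q'$ allows a letter $a$
at position $i$ and $Q$ does not. Let $I_1,I_2,I_3$ and $W$ belong to the
anchor of $Q$. Cut the positions after $I_1$ and after $I_2$, and remove
$i$. This leaves at most four intervals. One of them, $J$, contains
$3R(\omega+t)$ common free positions, and some $I_k$ is disjoint from
$J\cup\{i\}$.

Take $w\in W$, and $w'\in Q'$ with letter $a$ at $i$. Using (P2), change
common free positions in $J$ so that the two words share three disjoint
pools inside $J$. Use one of these pools to give each word a weight allowed
by its own chart. Both words are now in $L$, by (b). Mixing gives a word of
$L$ that has $a$ at position $i$ and agrees with $w$ outside $J\cup\{i\}$.
This word is in $W_k$, so $Q$ allows $a$ at $i$, a contradiction. \qed
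\end{proof}

Put $R^*=R(6\omega+3t)$.

\begin{lemma}\label{lem:few}
Given a cube $Q$, we can compute in polynomial time a list that includes
every $w\in Q$ having fewer than $R^*$ disjoint switches with marks free in
$Q$.
\end{lemma}
\begin{proof}
Repeatedly remove from $w$ the shortest prefix that is such a switch, and
split off the last letter of that prefix. This cuts $w$ into at most $2R^*$
pieces, each of which is a single letter or is not a switch at any free
position. A piece of the latter kind is the only word with its image that
$Q$ allows on its interval, and can be recovered from that image by dynamic
programming. So it suffices to try all cut points, letters and images. \qed
\end{proof}

\begin{lemma}\label{lem:many}
Let $w$ have $R^*$ disjoint switches. By flipping two disjoint sets of
their marks, we can obtain words $w_1,w_2$ that share three disjoint pools
and have weights congruent to $\wt(w)$. Moreover, we can ensure that
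\[
h(w)=h(puq)\quad\text{and}\quad h(w_1)=h(w_2)=h(p\hat uq)
\]
for some words $p,q$ and some block $u$ that contains one of the switches
and has the same mark.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:ramsey} gives a run, which we divide into three runs of
length $2\omega+t$. In each of these, flip the first $\omega$ marks to
obtain $w_1$, and the next $\omega$ marks to obtain $w_2$. By (P1), the last
$t$ marks form a shared pool. Let $u$ be the first factor, and let $p,q$ be
the parts of $w$ before and after the whole run. The flips change the image
of the run from $h(u)$ to $g^{3\omega}=h(\hat u)$. \qed
\end{proof}

\begin{theorem}\label{thm:atlas}
The catalogue $\Cat_L$ has exact atlases if $L$ has type I, thin atlases if
$L$ has type II, and weakly thin atlases if $L$ has type III.
\end{theorem}
\begin{proof}
By Example~\ref{ex:base} we need only consider $L$-constraints. Use the
charts from Lemma~\ref{lem:charts}, and the list from Lemma~\ref{lem:few}
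for the full cube. If $w\in L$ is not listed, then Lemma~\ref{lem:many}
applies. By stability $w_1,w_2\in L$, so they lie in a common chart. The
word $w$ agrees with one of them at each position and has congruent weight,
so it lies in that chart too. We therefore have an atlas.

Let $w$ be an exception in a chart with cube $Q$. It has two properties.
\begin{description}
\item[(E1)] It does not have three disjoint pools.
\item[(E2)] If it has $R^*$ disjoint switches with marks free in $Q$, then
one of them lies in a sensitive block with the same mark.
\end{description}
The first is Lemma~\ref{lem:charts}(b). For the second, the word $w_1$ of
Lemma~\ref{lem:many} lies in the chart and has three disjoint pools. Thus
$w_1\in L$ and $w\notin L$, so the block $u$ is sensitive.

\smallskip\noindent\emph{Exactness.}
If $L$ has type I, then (E2) and Lemma~\ref{lem:few} allow us to list the
exceptions.

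\smallskip\noindent\emph{Weak thinness.}
This part applies to all three types. Let $P$ be a slice contained in a
chart, whose members have $k$ ones on a set $U$ of $m$ free positions. The
argument is symmetric in the two letters, and depth zero is trivial, so
assume $1\le k\le m/2$. Then the positions of $U$ are free in the chart.

Generate a uniform member of $P$ by choosing $2k$ positions of $U$ at
random, and then placing ones on a random half of them. Fix the $2k$
positions. Put $\rho=R(\omega+t)$, and form from them three batches, each
of $\lfloor2k/(3\rho)\rfloor$ groups of $\rho$ consecutive positions. If the
$2k$ positions received independent fair bits, then by (P2) each group would
independently have a pool in its hull with probability at least
$2^{-\rho}$. Fair bits have weight $k$ with probability at least
$1/(2k+1)$. By (E1), an exception has no such pool in one of the batches.
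So the proportion of exceptions is at most
\begin{equation}\label{eq:weak}
3(2k+1)(1-2^{-\rho})^{\lfloor2k/(3\rho)\rfloor}\le N^c2^{-\varepsilon k}
\end{equation}
for suitable constants $c,\varepsilon>0$.

\smallskip\noindent\emph{Thinness.}
Let $L$ have type II, and keep the same notation. By (E2), an exception has
fewer than $R^*$ disjoint slides with marks in $U$. Put $c_1=4R(2)+4$ and
$c_2=2^{16}c_1^4$. If $k<2R^*$, then $|P|\le N^{2R^*}$ and the required
bound is trivial. If $m<c_2k$, then $|P|\le2^{c_2k}$ and it follows
from~\eqref{eq:weak}. So assume $k\ge2R^*$ and $m\ge c_2k$.

Let $z$ be the word that has zeros on $U$ and agrees with $P$ elsewhere.
Divide $U$ into \emph{windows} of $\lambda=\lceil\sqrt{m/k}\,\rceil$
consecutive elements, the last possibly shorter. Call $i\in U$ \emph{good}
if it is the first mark of a run of length two in $z$ within the hull of
its window. By Lemma~\ref{lem:ramsey}, fewer than $R(2)$ positions in each
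window are not good. A one that is at a good position, and is alone in its
window, creates a slide. Slides from different windows are disjoint.

Place the $k$ ones at random, one after another. Call a step \emph{spoilt}
if it picks a position that is not good, or a window that is already
occupied. Whatever the earlier steps, this has probability at most
\[
\frac{R(2)\lceil m/\lambda\rceil+k\lambda}{m/2}\le c_1\sqrt{k/m}.
\]
The unspoilt steps occupy distinct windows, and each spoilt step enters at
most one of these. If at most $k/4$ steps are spoilt, we therefore obtain
at least $k/2\ge R^*$ disjoint slides, and the word is not an exception.
Hence the proportion of exceptions is at most
\[
2^k\bigl(c_1\sqrt{k/m}\bigr)^{k/4}\le(k/m)^{k/16}\le|P|^{-1/32},
\]
using $m/k\ge c_2$ and $|P|\le(3m/k)^k\le(m/k)^{2k}$. \qed
\end{proof}

\section{Hardness Reductions}

We will store data in a twin class. A constraint that examines any of these
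variables must contain all of them, so we have to control the effect of the
others, even when they do not hold a valid encoding. The next lemma
provides this control.

\begin{definition}[Variant]
A position of a block $u$ is \emph{loose} if $u$, marked at that position,
is a switch. A \emph{variant} of $u^m$ is a word of the same length and
congruent weight that differs from $u^m$ only at loose positions of the
copies of $u$.
\end{definition}

\begin{lemma}\label{lem:variant}
Let $L$ be mixing, let $u$ be a block, and let $x$ be a variant of a power
of $u$. If $x$ has a pool, then for all $p,q$ we have $puxuq\in L$ if and
only if $p\hat uq\in L$.
\end{lemma}
\begin{proof}
The word $\hat u^{t+1}$ is a variant with a pool, and
$h(u\hat u^{t+1}u)=h(\hat u)$. It is therefore enough to take variants $x$
of $u^m$ and $x'$ of $u^{m'}$, both with pools, and show that $puxuq\in L$
implies $pux'uq\in L$.

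The word $puxuyuq$ is in $L$ whenever $y$ is a concatenation of $m'$ words
with the length and image of $u$. These words share a pool in $x$. Starting
from $y=u^{m'}$, Lemma~\ref{lem:mix} gives $puxux'uq\in L$. As $h(u)$ is
idempotent, both
\[
pu\,x\,u^m\,ux'uq\qquad\text{and}\qquad pu\,u^m\,x\,ux'uq
\]
are in $L$. They share a pool in $x'$, so Lemma~\ref{lem:mix} gives
$pu\,u^mu^m\,ux'uq\in L$. This word has the same image as $pux'uq$. \qed
\end{proof}

Let $u$ be a block with partner $u'$. To \emph{pad} it, replace it by
$u_0=uuu'u$ with partner $u_1=uu'uu$, marking both in the second factor.
Padding leaves $h(u)$ and $h(\hat u)$ unchanged. It ensures that
$\wt(u_0)=\wt(u_1)$, and that every power of $u_0$ or $u_1$ is a run.

\begin{theorem}\label{thm:np}
If $L$ has type IV, then $\Cat_L$ does not cooperate, and satisfiability
over $\Cat_L$ is NP-complete on instances of twDD at most 2.
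\end{theorem}
\begin{proof}
Membership of NP is clear. Our instances have a set $X$ of variables whose
weight is fixed by a counting constraint. A \emph{test} is an
$L$-constraint on $X\cup Z$, where $Z$ is fresh, together with two
assignments $z_0,z_1$ of $Z$. An assignment of $X$ \emph{passes option} $b$
if it satisfies the constraint together with $z_b$.

We can impose a clause on the options of up to three fresh tests. Introduce
a fresh set $Y$ with one selector variable for each test. For each test,
post a table on $Y\cup Z$ saying that $Y$ satisfies the clause and that
$Z=z_b$, where $b$ is the value of the selector. However many clauses we
impose, deleting the vertex $X$ from $G^{**}$ leaves disjoint stars. So the
twDD is at most 2.

\smallskip\noindent\emph{Case 1: $L$ is not mixing.}
Let $w,w',(I,T),i$ witness this, and let $a$ be the letter of $w$ at $i$.
We construct a test for a variable $y\in X$, where $|X|\ge2$.

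Set the letters on $T$ to zero in both words. Lemma~\ref{lem:ramsey} gives a
common run of length $2\omega+1$ inside $I$, with marks in $T$. Flip its
first $\omega$ marks, reserve the next $\omega$, and replace the last factor
by $|X|-1$ copies of itself. If $j$ of the reserved and copied marks are
set to 1, then the extended run has image $g^{\omega+j}$. In either word,
this has the same effect as filling the original set $T$ with weight
congruent to $j$.

Put $y$ at position $i$, the other variables of $X$ at the copied marks, and
fresh variables $Z$ everywhere else. Let $z_0$ follow the word made from
$w$, with the reserved marks chosen so that $j\equiv\wt(w|_T)$ whenever
$y=a$. This is possible because the weight of $X$ is fixed. Option 0 is
then passed if $y=a$. If $y\ne a$, then position $i$ is flipped and $j$
moves by one in the opposite direction, so option 0 fails by the choice of
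$w$. Let $z_1$ follow the word made from $w'$, with $j\equiv\wt(w'|_T)$
whenever $y\ne a$. Option 1 is then passed if $y\ne a$.

Now reduce from Vertex Cover. Let $X$ be the vertex set, and require
exactly $k$ variables to equal $a$. For each edge, test both ends and
require option 0 for at least one. The instance is satisfiable precisely
when there is a cover of size $k$.

\smallskip\noindent\emph{Case 2: $L$ is mixing but not stable.}
Take a padded block $u=u_0$ with $puq\in L$ and $p\hat uq\notin L$. We
reduce from 3-SAT. Put $r=2(\omega+t)$, and store the value $b$ of a
variable of the formula as $r$ copies of $u_b$. The set $X$ has a variable
for each position of each copy at which $u_0$ and $u_1$ differ. We require
exactly half of $X$ to be 1, as it is in any valid encoding.

To test a variable $\beta$ of the formula, form the list $puxuq$, where $x$
consists of all the stored copies followed by $r$ extra copies. Positions
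not belonging to $X$ receive fresh variables $Z$. The assignment $z_b$
spells $u_b$ in each extra copy, and supplies the constant letters
elsewhere. Finally, exchange the variables at the marks of the $r$ copies
storing $\beta$ with those at the marks of the extra copies.

A valid encoding with $\beta=b$ passes option $b$, because the word has
image $h(puq)$. Now take any assignment of $X$ with the required weight.
Under either option, $x$ is a variant of a power of $u$. For at least one
$b$, at least $\omega+t$ of the $r$ moved variables of $X$ disagree with the
mark of $u_b$. Under this option the extra copies contain a pool, by (P1),
so the word is rejected by Lemma~\ref{lem:variant}. Hence all tests of
$\beta$ must use the same option. Imposing the clauses of the formula on
the options completes the reduction.

\smallskip
Finally, let $S$ contain one test for each of $n\ge2$ variables. Its size is
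polynomial in $n$, and its scopes intersect in $X$. In Case 1 the
$\binom n{\lfloor n/2\rfloor}$ assignments with $k=\lfloor n/2\rfloor$ are
pairwise inequivalent, and in Case 2 so are the $2^n$ valid encodings. In
both cases, each is the only one among them that passes all of its own
matching options. So $\Cat_L$ does not cooperate. \qed
\end{proof}

For type III we use perfect hashing, as in colour coding~\cite{AYZ}. Given a
set $X$ and an integer $K$, one can construct in time $2^{O(K)}|X|^{O(1)}$ a
family of maps $X\to\{1,\ldots,K\}$ such that every $K$-subset of $X$ is
mapped injectively by one of them~\cite{NSS}.

\begin{theorem}\label{thm:log}
Let $L$ have type III. Deciding whether a graph with $\nu$ vertices has an
independent set of size $k$ reduces, in time $2^{O(k)}\nu^{O(1)}$, to
satisfiability of an instance over $\Cat_L$ with twDD at most 1.
\end{theorem}
\begin{proof}
Assume $2\le k\le\nu$, and put $r=\omega+t$. Let $X$ be the vertex set of
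$2r$ disjoint copies of the graph, and put $K=2rk$.

Take a sliding block $u=\alpha\bar v_1v_2\beta$ with $puq\notin L$ and
$p\hat uq\in L$, where $v_1v_2$ is a run and $\bar v_1$ is $v_1$ with its
mark flipped. By symmetry, assume that the marks of the run carry 0.
Replace $u$ by $\alpha\bar v_1v_1^{|X|-1}\beta$, which changes neither
$h(u)$ nor $h(\hat u)$. Call the $|X|$ marks of the extended run
\emph{slots}, and index them by $X$. The first slot is the mark of $u$ and
holds a 1. Moving this 1 to any other slot preserves the image, so every
slot is loose.

Require $X$ to have weight $K$. For each matching $\mu$ with $r$ edges, and
each map $\varphi:X\to\{1,\ldots,K-2r\}$ in a perfect hash family, post an
$L$-constraint $puxuq$, where $x$ has two parts:
\begin{enumerate}
\item for each end $y$ of an edge of $\mu$, a factor $uuu$ with the variable
$y$ at the mark of the middle copy;
\item $K-2r$ copies of $u$, where slot $y$ of the $j$th copy holds the
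variable $y$ if $\varphi(y)=j$ and $y$ is not covered by $\mu$, and holds 0
otherwise.
\end{enumerate}
All constant letters are supplied by fresh variables, fixed by a single
one-row table for each such constraint. Thus $G^{**}$ is a star, apart from
hyperedges of size one. Since $r$ is constant, the construction takes the
stated time.

Any assignment of weight $K$ makes $x$ a variant of a power of $u$. If its
ones form an independent set, then at least $r$ vertices covered by $\mu$
have value 0. The first part of $x$ is then a run with at least $\omega+t$
marks flipped, and the constraint holds by (P1) and
Lemma~\ref{lem:variant}. So an independent set of size $k$, repeated in each
copy of the graph, gives a solution.

Conversely, suppose that the ones of a solution contain a matching $\mu$
with $r$ edges. Some $\varphi$ is injective on the other $K-2r$ ones. In the
corresponding constraint every copy of $u$ has image $h(u)$, so the word is
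rejected, a contradiction. Deleting a maximal matching from the ones
therefore leaves an independent set of size at least $K-2(r-1)>2r(k-1)$.
Some copy of the graph contains $k$ of its vertices. \qed
\end{proof}

For $k\le\log\nu$ this is a polynomial-time reduction. Up to
complementation of the graph, that case is the Log Clique problem
of~\cite{PY}. Next, we turn to the structural restriction.

\begin{theorem}\label{thm:struct}
If $L$ has type II or III, then $\Cat_L$ does not cooperate. Moreover, if
$\mathcal H$ is a closed, recursively enumerable class of unbounded twDD,
then $\CSP(\mathcal H,\Cat_L)$ is not tractable unless $\FPT=\Wone$.
\end{theorem}
\begin{proof}
Take a padded block $u=u_0$ with $puq\notin L$ and $p\hat uq\in L$, and put
$r=\omega+t$. A \emph{stored bit} is a list of variables that spells
$u_0^r$ or $u_1^r$. Given some stored bits, choose disjoint pairs among
them. List all the bits between variables holding the constants $pu$ and
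$uq$, and exchange the marked variables within each chosen pair.

If the bits in every pair are equal, the resulting word has image $h(puq)$
and is rejected. Otherwise its middle part is a variant with a pool, and it
is accepted by Lemma~\ref{lem:variant}. So one $L$-constraint can say that
some chosen pair differs, while ignoring the other stored bits in its
scope.

Two such constraints, with separate constants, can compare the same $n$
stored bits with two other vectors of $n$ stored bits. They distinguish all
$2^n$ values of the common vector, so $\Cat_L$ does not cooperate.

For the second claim, suppose first that the hyperedges of the hypergraphs
$G^{**}$, for $G\in\mathcal H$, have bounded size. Given a table instance on
one of these hypergraphs, find a corresponding $G$ by enumerating
$\mathcal H$. Enlarge each twin class as necessary, and use it to encode the
value of its variable in binary. This is a fixed-parameter reduction to
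$\CSP(\mathcal H,\Cat_L)$, so Theorem~\ref{thm:tables} applies.

Otherwise, we reduce from $k$-Clique on a graph with $\nu$ vertices. Find
$G\in\mathcal H$ with a hyperedge made up of twin classes
$X_1,\ldots,X_l$, where $l\ge k$. Enlarge these classes and add each as a
hyperedge. On $X_i$, post a table with $\nu$ rows which makes it hold the
name of a vertex in $\lceil\log_2\nu\rceil$ stored bits, followed by fixed
stored bits. We include at least $\lceil\log_2\nu\rceil$ fixed bits of each
value, and enough to reach the original size of the class. The class $X_1$
also holds the constants $pu$ and $uq$.

For all $i<j\le k$ and all equal or non-adjacent vertices $a,b$, post an
$L$-constraint on $X_1\cup\cdots\cup X_l$ that forbids $X_i$ and $X_j$ to
name $a$ and $b$ simultaneously. It is obtained by pairing the bits of the
two names with suitable fixed bits. Every other hyperedge receives an empty
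negative constraint. The instance has its hypergraph in $\mathcal H$, and
is satisfiable precisely when there is a $k$-clique. As $G$ depends only on
$k$, this is again a fixed-parameter reduction. \qed
\end{proof}

We can now assemble the classification.

\begin{theorem}\label{thm:main}
The type of a regular language $L\subseteq\{0,1\}^*$ is computable, and
$\Cat_L$ cooperates if and only if $L$ has type I. Furthermore:
\begin{enumerate}
\item If $L$ has type I or II, then $\CSP(\mathcal H,\Cat_L)$ is tractable
for every $\mathcal H$ of bounded twDD. The same holds for any finite union
of such catalogues.
\item If $L$ has type II, $\mathcal H$ is closed and recursively enumerable,
and $\FPT\ne\Wone$, then $\CSP(\mathcal H,\Cat_L)$ is tractable if and only
if $\mathcal H$ has bounded twDD.
\item If $L$ has type III, then $\CSP(\mathcal H,\Cat_L)$ is solvable in time
$N^{O(\log N)}$ for every $\mathcal H$ of bounded twDD. On instances of twDD
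at most 1, the problem is at least as hard as Log Clique, and is not
tractable unless $\FPT=\Wone$.
\item If $L$ has type IV, then the problem is NP-complete on instances of
twDD at most 2.
\end{enumerate}
\end{theorem}
\begin{proof}
Computability was noted after the definition of the types. The algorithms
follow from Theorems~\ref{thm:alg} and~\ref{thm:atlas}, and cooperation for
type I from Lemma~\ref{lem:coop} and Theorem~\ref{thm:atlas}. The lower
bounds, and the failure of cooperation for the other types, are
Theorems~\ref{thm:np}, \ref{thm:log} and~\ref{thm:struct}. \qed
\end{proof}

By Example~\ref{ex:types}, the disequalities in Example~\ref{ex:running}
come from a language of type II. That family has twDD at most 1, so it is
tractable by Theorem~\ref{thm:main}.

\section{Summary and Future Work}

Assuming $\FPT\ne\Wone$, we have determined which fixed Boolean regular
languages can be combined with counting, table and negative constraints
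while keeping every class of bounded twDD tractable. They form a decidable
family that strictly contains the cooperating ones. For each of the
additional languages, bounded twDD is the exact structural boundary among
closed, recursively enumerable classes.

The algorithm itself makes no use of automata, and applies to any Boolean
catalogue with thin atlases. Type III shows that weak thinness cannot
replace thinness in the polynomial bound, unless $\FPT=\Wone$.

Our classification is limited to a two-letter alphabet. With more letters,
an assignment can vary widely in one pair of letters while being almost
fixed in another, so a single notion of large slice no longer suffices. We
leave that case open, together with the corresponding classifications for
counting solutions and for optimisation.

\begin{thebibliography}{99}
\bibitem{AYZ} Alon, N., Yuster, R., Zwick, U.: Color-coding.
J. ACM 42(4), 844--856 (1995)
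\bibitem{Buchi} B\"uchi, J.R.: Weak second-order arithmetic and finite
automata. Z. Math. Logik Grundlagen Math. 6, 66--92 (1960)
\bibitem{BGKW} Bulatov, A., Gong, X., Khoussainov, B., Wang, X.: Automatic
constraint satisfaction problem. arXiv:2604.19266 (2026)
\bibitem{CG} Chen, H., Grohe, M.: Constraint satisfaction with succinctly
specified relations. J. Comput. Syst. Sci. 76(8), 847--860 (2010)
\bibitem{CJTZ} Cohen, D.A., Jeavons, P.G., Thorstensen, E.,
\v{Z}ivn\'y, S.: Tractable combinations of global constraints. In: Proc. CP
2013. arXiv:1307.2867
\bibitem{DP} Dechter, R., Pearl, J.: Tree clustering for constraint
networks. Artif. Intell. 38(3), 353--366 (1989)
\bibitem{Freuder} Freuder, E.C.: Complexity of $k$-tree structured
constraint satisfaction problems. In: Proc. AAAI 1990
\bibitem{GJ} Green, M.J., Jefferson, C.: Structural tractability of
propagated constraints. In: Proc. CP 2008
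\bibitem{Grohe} Grohe, M.: The complexity of homomorphism and constraint
satisfaction problems seen from the other side. J. ACM 54(1) (2007)
\bibitem{GSS} Grohe, M., Schwentick, T., Segoufin, L.: When is the
evaluation of conjunctive queries tractable? In: Proc. STOC 2001
\bibitem{Kal} Kalampakas, A.: Automatic constraints with few subpowers and
graphoid recognition. arXiv:2609.07891 (2026)
\bibitem{NSS} Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and
near-optimal derandomization. In: Proc. FOCS 1995
\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: On limited nondeterminism
and the complexity of the V-C dimension. J. Comput. Syst. Sci. 53(2),
161--170 (1996)
\bibitem{Pesant} Pesant, G.: A regular language membership constraint for
finite sequences of variables. In: Proc. CP 2004
\bibitem{Simon} Simon, I.: Factorization forests of finite height. Theor.
Comput. Sci. 72(1), 65--94 (1990)
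\bibitem{Thor} Thorstensen, E.: Structural decompositions for problems with
global constraints. Constraints 21(2) (2016). arXiv:1502.02467
\end{thebibliography}

\end{document}
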